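# Stochastic Bandits with Short Hints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse bandit problem of Kwon, Perchet and Vernade, the learner is told one integer: the number $s$ of arms, out of $d$, with positive mean. When these means are large enough, the regret guarantee improves from order $d\log(T)/\Delta$ to order $s\log(T)/\Delta$, where $\Delta$ is the smallest gap. We determine the most that any such integer can achieve. The learner receives $b$ bits, which may be any function of the unordered list of means. For unit-variance Gaussian rewards, the best guarantee $V\log(T)/\Delta$ valid on all instances satisfies
$$\max\{2,\ d\,4^{-b-2}\}\le V\le 2+o(1)+d\,4^{-b+o(b)}$$
as $b\to\infty$, uniformly in $d$. Thus $(\frac12+o(1))\log_2 d$ bits are necessary and sufficient to make $d$ arms as cheap as two, without any sparsity, and no finite number of bits does better. If the means lie in $[0,1]$ and $\Delta\ge\delta$, the constant $2$ persists until $(1+o(1))\log_2\log(1/\delta)$ bits, where the regret becomes bounded.

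## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $d$ arms with unknown means $\mu_1,\dots,\mu_d$. Write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $N_j(T)$ count the pulls of arm $j$ in $T$ rounds. The expected regret is
$$\operatorname{Reg}_\mu(T)=\sum_j\Delta_j\,\mathbb E_\mu N_j(T).$$
For unit-variance Gaussian rewards, the optimal coefficient of $\log T$ is $\sum_{j:\Delta_j>0}2/\Delta_j$ (Lai and Robbins, 1985). In terms of the smallest positive gap $\Delta$, it can be as large as $2(d-1)/\Delta$.

Kwon, Perchet and Vernade (2017) showed that very little information can remove the factor $d$. Their learner knows the number $s$ of positive means. With the means in decreasing order, their algorithm SparseUCB has a coefficient of order
$$\sum_{i=2}^s\Big(\frac1{\Delta_i}+\frac{\Delta_i}{\mu_i^2}\Big).$$
They prove that this order is optimal when the positive means are large enough, and that the count is of little use when one of them is close to zero. They leave open the case where $s$ is not known exactly.

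The integer $s$ fits in about $\log_2d$ bits, and it says nothing about which arm is which. We ask how far information of this kind can go. Could another integer remove the factor $s$ as well? Could it work on instances that are not sparse? Could it be shorter?

For a *given* assumption on the means, the optimal coefficient is described by the program of Graves and Lai (1997). Under regularity conditions, it is attained by the algorithms of Combes, Magureanu and Proutiere (2017) and Degenne, Shao and Koolen (2020), the latter treating sparsity explicitly. Here we optimize over the assumptions themselves, requiring that $2^b$ of them cover all instances.

Other assumptions that ignore the labels are known to help. A known value separating the best mean from the others allows bounded regret (Lai and Robbins, 1984; Bubeck, Perchet and Rigollet, 2013). If arms come in groups of at least $q$ with equal means, the regret can shrink by a factor of up to $q$ (Pesquerel, Saber and Maillard, 2021). Shufaro et al. (2025) relate Bayesian regret to bits of information about the identity of the best arm. Counting the bits supplied by an oracle is standard in online algorithms (Emek et al., 2011). We know of no earlier trade-off between the length of a hint and the Lai–Robbins coefficient.

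### 1.1 Contributions

Let $V(d,b)$ be the best constant in a guarantee $V\log(T)/\Delta$ obtained from $b$ bits that ignore the labels. We prove
$$\max\Big\{2,\frac{d}{16\cdot4^{b}}\Big\}\ \le\ V(d,b)\ \le\ 2+2^{-\sqrt b}+\frac{d}{4^{\,b-c\sqrt b\log b}},\tag{1}$$
where $c$ is universal and the upper bound requires $b\ge c$. The lower bound $d/(16\cdot4^b)$ holds even for hints that use the labels, provided $2^b\le d/4$.

For example, take one mean equal to $1$, another $s-1\ge1$ equal to $1-\Delta\ge1/2$, and the rest zero. A learner told $s$ must pay a coefficient of $2(s-1)/\Delta$. Our hint has asymptotically half as many bits as a count in $\{0,\dots,d\}$. It gives $(2+o(1))/\Delta$ as $d\to\infty$, on this instance and on every other.

We also locate the end of the barrier at $2$. Suppose the means lie in $[0,1]$ and $\Delta\ge\delta$, with $d$ fixed. Any fixed improvement on $2$ needs $(1-o(1))\log_2\log(1/\delta)$ bits, and $(1+o(1))\log_2\log(1/\delta)$ bits give bounded regret. Naming a separating value would take about $\log_2(1/\delta)$ bits.

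## 2 The Bandit Problem with a Hint

Let $d\ge2$, and let $\Theta$ be the set of vectors in $\mathbb R^d$ with a unique largest coordinate. For $\mu\in\Theta$, let $\Delta(\mu)$ be the smallest positive gap. Arm $j$ gives independent $\mathcal N(\mu_j,1)$ rewards. Our upper bounds use only that the noise is $1$-sub-Gaussian. Policies may be randomized and do not know $T$.

A *hint with $m$ values* on $\Theta'\subset\Theta$ is any map $h:\Theta'\to[m]$. It has $b$ bits if $m=2^b$. It is *label-free* if permuting the coordinates of $\mu$ does not change $h(\mu)$. A *strategy* consists of a hint and one policy for each of its values. On instance $\mu$, it runs the policy indexed by $h(\mu)$. Sparse bandits correspond to the label-free hint $|\{j:\mu_j>0\}|$.

Define
$$V(d,b)=\inf\ \sup_{\mu\in\Theta}\ \Delta(\mu)\limsup_{T\to\infty}\frac{\operatorname{Reg}_\mu(T)}{\log T},$$
where the infimum is over strategies with a label-free $b$-bit hint. Without a hint, $V(d,0)=2(d-1)$. Define $V_\delta(d,b)\le V(d,b)$ in the same way on
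$$\Theta_\delta=\{\mu\in\Theta\cap[0,1]^d:\ \Delta(\mu)\ge\delta\}.$$

## 3 Lower Bounds

**Definition 1.** A strategy is *uniformly efficient* on $\Theta'$ if $\operatorname{Reg}_\mu(T)=o(T^\alpha)$ for every $\mu\in\Theta'$ and $\alpha>0$.

Only such strategies matter for $V$ and $V_\delta$. Write $C(\mu)=\liminf_T\operatorname{Reg}_\mu(T)/\log T$. Both lower bounds use the following form of the Graves–Lai bound.

**Lemma 1.** Consider a uniformly efficient strategy on $\Theta'$, and let $\mu\in\Theta'$ have best arm $k$ and $C(\mu)<\infty$. There are numbers $w_j(\mu)\ge0$, $j\ne k$, such that $\sum_{j\ne k}w_j(\mu)\Delta_j=C(\mu)$ and
$$\sum_{j\ne k}w_j(\mu)(\mu_j-\lambda_j)^2\ge2$$
for every $\lambda\in\Theta'$ with $h(\lambda)=h(\mu)$ and $\lambda_k=\mu_k<\lambda^*$.

*Proof.* Choose horizons along which the lower limit is attained and $\mathbb E_\mu N_j(T)/\log T$ converges for every $j\ne k$. Call the limits $w_j(\mu)$.

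The same policy runs on $\mu$ and $\lambda$. For $E=\{N_k(T)\le T/2\}$, the Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Chapters 14–15) give
$$\mathbb P_\mu(E)+\mathbb P_\lambda(E^c)\ge\tfrac12\exp\Big(-\tfrac12\sum_j\mathbb E_\mu N_j(T)(\mu_j-\lambda_j)^2\Big).$$
By Markov's inequality, the left side is $o(T^{\alpha-1})$ for every $\alpha>0$. Take logarithms and pass to the limit. ∎

### 3.1 Short hints

Let $\mathcal S_m\subset\Theta$ consist of the instances with at most $2m$ nonzero means, all in $[1,2]$.

**Theorem 1.** Let $m\le d/4$. Consider a uniformly efficient strategy on $\mathcal S_m$ whose hint has $m$ values and need not be label-free. Some $\mu\in\mathcal S_m$ satisfies
$$C(\mu)\ge\frac d{8m}\qquad\text{and}\qquad\Delta(\mu)\ge\frac1{2m}.$$

**Remark.** This limits what partial knowledge of the sparsity can achieve. Suppose the learner knows that $s\le\bar s\le d/2$ and that the nonzero means lie in $[1,2]$. The exact count has $\bar s$ values and gives a coefficient independent of $d$. Any hint with at most $\bar s/2$ values leaves a coefficient of at least $d/(4\bar s)$ on some instance. So for fixed $\bar s$ and large $d$, the count cannot be shortened by even one bit.

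*Proof.* Let $n=2m$, and draw distinct arms $j_1,\dots,j_n$ uniformly at random. For $a\in[n]$, let $\mu^a$ give mean $1+k/n$ to arm $j_k$ for each $k\le a$, and mean zero to the others. Then $\mu^a\in\mathcal S_m$ and $\Delta(\mu^a)\ge1/n$.

Let $C$ be the largest value of $C(\mu)$ among the finitely many instances that can arise. We may assume $C<\infty$. Set
$$Z_a=\sum_{k>a}w_{j_k}(\mu^a).$$
Each value of the hint occurs for the last time at most once along $\mu^1,\dots,\mu^n$. So at least $m$ indices $a$ have some $a'>a$ with $h(\mu^{a'})=h(\mu^a)$. For each of them, Lemma 1 gives $4Z_a\ge2$. Hence $\sum_aZ_a\ge m/2$ for every draw.

The null arms of $\mu^a$ have gaps at least $1$, so their weights sum to at most $C$. Given $j_1,\dots,j_a$, each later $j_k$ is uniform among these $d-a\ge d/2$ arms. Therefore
$$\frac m2\le\sum_{a=1}^n\mathbb EZ_a\le\sum_{a=1}^n\frac{2(n-a)C}{d}\le\frac{4m^2C}d.\qquad∎$$

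### 3.2 Long hints

**Theorem 2.** Let $\varepsilon\in(0,1]$. Let $n\ge1$ be an integer with $2^n>(2n+2)^m$, and let $0<\delta\le(\varepsilon/8)^n$. For every uniformly efficient strategy on $\Theta_\delta$ with a label-free hint taking $m$ values, some $\mu\in\Theta_\delta$ satisfies
$$C(\mu)\ge\frac{2-\varepsilon}{\Delta(\mu)}.$$

**Remark.** The proof fixes $\mu_3,\dots,\mu_d\in[0,1/2]$ arbitrarily and varies only two positive means. It therefore applies within the sparse model for every $s\ge2$, with $s$ revealed for free. The coloring argument refines the classical one for shift graphs (Erdős and Hajnal, 1968; see also Linial, 1992) by keeping track of distances.

*Proof.* Put $q=\varepsilon/8$. Consider the $2^n$ points $\frac12+\sum_{k=1}^n\omega_kq^k$ with digits $\omega_k\in\{0,1\}$. They lie in $[1/2,1]$. If two points $x>y$ first differ at digit $k=k(x,y)$, then
$$\frac{1-2q}{1-q}\,q^k\le x-y\le\frac{q^k}{1-q}.\tag{2}$$
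Also $x-y\ge q^n$: this is an equality if $k=n$, and it follows from (2) otherwise. Give the unordered pair $\{x,y\}$ the color $h(x,y,\mu_3,\dots,\mu_d)$. This is well defined because $h$ is label-free.

*We claim that there are points $z>x>y$ such that $\{z,x\}$ and $\{x,y\}$ have the same color and $k(z,x)>k(x,y)$.*

For a point $x$ and a color $a$, let $t_a(x)$ be the least $k(x,y)$ over the points $y<x$ for which $\{x,y\}$ has color $a$. Set $t_a(x)=n+1$ if there is no such $y$. There are at most $(n+1)^m$ vectors $(t_a(x))_{a\in[m]}$, so more than $2^m$ points share one vector $(t_a)$. Two of these points, $z>x$, agree at all digit positions in $\{t_1,\dots,t_m\}\cap[n]$.

Let $a$ be the color of $\{z,x\}$. Then $t_a=t_a(z)\le k(z,x)$. Equality is impossible, since $z$ and $x$ differ at digit $k(z,x)$. Thus $t_a(x)<k(z,x)$, and the definition of $t_a(x)$ supplies $y$. This proves the claim.

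By (2), $z-x\le\frac q{1-2q}(x-y)$, so $z-y\le(x-y)/(1-2q)$. Apply Lemma 1 to $\mu=(x,y,\mu_3,\dots,\mu_d)$ and $\lambda=(x,z,\mu_3,\dots,\mu_d)$:
$$C(\mu)\ge\frac{2(x-y)}{(z-y)^2}\ge\frac{2(1-2q)^2}{\Delta(\mu)}\ge\frac{2-\varepsilon}{\Delta(\mu)}.\qquad∎$$

A suitable $n$ exists for every $m$, so $V(d,b)\ge2$. Theorem 1 gives the other term on the left of (1) when $2^b\le d/4$. For larger $b$, that term is below $2$.

## 4 A Matching Strategy

### 4.1 The hint and the algorithm

The count $s$ is useful because, once the good arms have been found, a new one can appear only if a known one disappears. Our hint applies this principle at a sequence of scales around $\mu^*$. At each scale it gives either one digit of $\mu^*$ or a rounded count of the arms above a threshold, whichever is shorter up to two bits.

Fix an integer $J\ge4$ and put
$$G=2^J,\qquad M=G^J,\qquad L=J+3.$$
For $\mu\in\Theta$ with $\Delta=\Delta(\mu)$, let
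$$\kappa=\sum_{j:\Delta_j>0}\frac{\Delta}{\Delta_j}\in[1,d-1],$$
so that the Lai–Robbins coefficient is $2\kappa/\Delta$. Let $\ell$ be the integer with $G^{\ell+1}\le\Delta<G^{\ell+2}$. For $i\ge0$, define
$$r_i=G^{\ell+i},\qquad p_i=\lfloor\mu^*/r_i\rfloor,\qquad A_i=\{j:\Delta_j\le2r_i\}.$$
In particular, $r_1\le\Delta<r_2$. Let $n_i\ge1$ be the largest power of two not exceeding $\min\{|A_i|,M\}$, and set
$$I=\min\{i\ge6:\ n_iG^{i-2}\ge M\}\le J+2.$$

A level $i\in\{0,\dots,I-1\}$ is a *counting level* if $i\ge6$ and $n_{i+1}\le Gn_i$. Otherwise it is a *digit level*. At a counting level, define the smoothed count
$$\Phi_i=\sum_j\psi_i(\mu_j),\qquad\psi_i(x)=\min\{1,\,(x/r_{i+1}-p_{i+1}+1)_+\}.$$

**The hint.** If $\kappa\le d/M$, the hint is a blank symbol. Otherwise it lists:

- **(a)** $\ell\bmod L$ and $\lfloor G\log\kappa\rfloor$;
- **(b)** $n_i$ and $p_i\bmod4$, for $0\le i\le J+2$;
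- **(c)** $p_i\bmod G$ at every digit level;
- **(d)** $\lfloor2\Phi_i/n_i\rfloor$ at every counting level.

This hint is label-free. Part (b) determines $I$ and the type of each level.

**The algorithm.** Let $\mathcal H\subset\Theta$ be the set of instances with the announced hint, and let $\mathrm{Alt}_k=\{\lambda\in\mathcal H:\lambda_k<\lambda^*\}$. A *certificate* for a vector $x\in\Theta$ with best arm $k$ is a $w\in(0,\infty)^d$ such that
$$\sum_jw_j(x_j-\lambda_j)^2\ge2\qquad\text{for all }\lambda\in\mathrm{Alt}_k.\tag{3}$$
Its *cost* is $\Delta(x)\sum_jw_j(x^*-x_j)$.

The algorithm is a variant of OSSB (Combes et al., 2017). It uses a parameter $\eta>0$ and a map $W:\mathbb R^d\to(0,\infty)^d$, constructed in Appendix B, which returns cheap certificates near $\mathcal H$. It first pulls each arm once. After $t$ pulls, with counts $N_j$ and empirical means $\hat\mu_j$, it applies the first of the following rules that is available.

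- **Exploit.** If some arm $k$ satisfies $\sum_jN_j(\hat\mu_j-\lambda_j)^2\ge2(1+\eta)\log t$ for all $\lambda\in\mathrm{Alt}_k$, pull such an arm.
- **Force.** Let $u$ count the rounds in which Exploit was unavailable, including this one. If $\min_jN_j<\sqrt u$, pull a least pulled arm.
- **Track.** Pull an arm minimizing $N_j/W_j(\hat\mu)$.

**Theorem 3.** The hint fits in $J^2/2+O(J\log J)$ bits. For suitable $\eta$ and $W$, every $\mu\in\Theta$ satisfies
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}_\mu(T)}{\log T}\le\frac{2+O(2^{-J})+8d\,2^{-J^2}}{\Delta(\mu)}.$$
The implied constants are universal.

### 4.2 Sketch of the proof

The theorem follows from three lemmas, proved in full in Appendices A and B.

**Lemma 2.** The hint takes at most $2^{O(J\log J)}\sqrt M$ values.

*Main argument.* Level $i$ needs about $\min\{G,n_{i+1}/n_i\}$ values. This is at most $\sqrt{Gn_{i+1}/n_i}$, and the product over the levels telescopes.

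**Lemma 3.** Every $\mu\in\mathcal H$ has a certificate of cost at most $2+O(1/G)+8d/M$.

*Main argument.* Consider an alternative with the same hint and nearly the same mean on the best arm of $\mu$. If its smallest gap is much smaller, it must raise about $\kappa$ arms, so each arm needs only a fraction $1/\kappa$ of its usual exploration. The same mechanism underlies the saving of Pesquerel et al. (2021). Any other alternative must either move arms by a large total distance or conceal a change in a smoothed count. Both are cheap to detect.

**Lemma 4.** Let $\mathcal H\subset\Theta$ be any set in which every instance has a certificate of cost at most $v$. For each $\eta>0$ there is a map $W$ for which the algorithm satisfies
$$\Delta(\mu)\limsup_{T\to\infty}\frac{\operatorname{Reg}_\mu(T)}{\log T}\le(1+\eta)^4v\qquad\text{for all }\mu\in\mathcal H.$$

*Main argument.* The certificates of a vector form a convex set, so they can be chosen continuously. Tracking them then requires no regularity of $\mathcal H$.

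Taking $\eta$ small enough proves Theorem 3.

## 5 Optimality and Ranges of Hint Length

### 5.1 Removing the number of arms

Given a large $b$, choose the largest $J$ for which the length bound of Theorem 3 is at most $b$. Then $J^2=2b-O(\sqrt b\log b)$, which gives the upper bound in (1).

**Corollary 1.** For every fixed $v>2$, the least $b$ with $V(d,b)\le v$ is $(\frac12+o(1))\log_2d$ as $d\to\infty$. For $v<2$, no such $b$ exists for any $d\ge2$.

*Proof.* The lower bound in (1) forces $v\ge2$ and $b\ge\frac12\log_2(d/(16v))$. For any $\gamma>0$, the upper bound tends to $2$ at $b=\lceil(\frac12+\gamma)\log_2d\rceil$. ∎

### 5.2 Reaching bounded regret

When $s=1$, the learner knows a half-line that contains the best mean and no other. Replacing half-lines by general sets makes this information exponentially shorter. We take the sets from the standard random construction of cover-free families (see Kautz and Singleton, 1964; Linial, 1992).

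**Theorem 4.** Let $\delta\le1/2$ and $b\ge\log_2\log(4/\delta)+2\log_2d+5$. Some strategy with a label-free $b$-bit hint satisfies $\operatorname{Reg}_\mu(T)\le d(1+128/\delta^2)$ for all $T$ and all $\mu\in\Theta_\delta$.

The proof is in Appendix C.

**Corollary 2.** Fix $d$ and $\gamma\in(0,1)$. Let $\delta\to0$ and $b=b(\delta)\to\infty$.

- If $b\le(1-\gamma)\log_2\log(1/\delta)$, then $V_\delta(d,b)\to2$.
- If $b\ge(1+\gamma)\log_2\log(1/\delta)$, then $V_\delta(d,b)=0$ for all small $\delta$.

*Proof.* In the first case, fix $\varepsilon\in(0,1]$ and take $n=\lfloor\log(1/\delta)/\log(8/\varepsilon)\rfloor$. Eventually $2^b<n/\log_2(2n+2)$, so Theorem 2 gives $V_\delta\ge2-\varepsilon$. By (1), $V_\delta\le V\to2$. The second case follows from Theorem 4. ∎

## 6 Conclusions and Open Questions

A label-free integer shorter than a count of arms can reduce every $d$-armed problem to the two-armed constant, and no label-free integer of bounded length can go further in the worst case.

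These are information-theoretic statements about the coefficient of $\log T$. The hint of Section 4 is computed from the true means. Its lower-order regret terms depend on $d$, we have not optimized the constants, and we make no claim about running time.

Two questions remain. Is $V(d,b)$ within a universal factor of $1+d\,4^{-b}$? And what trade-off holds if the lower-order terms must be polynomial in $d$ and $1/\Delta$?

## References

- S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. COLT, 2013.
- R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- R. Degenne, H. Shao, W. Koolen. Structure adaptive algorithms for stochastic bandits. ICML, 2020.
- Y. Emek, P. Fraigniaud, A. Korman, A. Rosén. Online computation with advice. *Theoretical Computer Science*, 2011.
- P. Erdős, A. Hajnal. On chromatic number of infinite graphs. In *Theory of Graphs*, 1968.
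- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 1964.
- J. Kwon, V. Perchet, C. Vernade. Sparse stochastic bandits. COLT, 2017.
- T. L. Lai, H. Robbins. Optimal sequential sampling from two populations. *PNAS*, 1984.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.
- F. Pesquerel, H. Saber, O.-A. Maillard. Stochastic bandits with groups of similar arms. NeurIPS, 2021.
- I. Shufaro, N. Merlis, N. Weinberger, S. Mannor. On bits and bandits: quantifying the regret-information trade-off. ICLR, 2025.

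## Appendix A. Analysis of the Hint

We first record some facts about a counting level $i$. Since $6\le i<I$, we have $n_i<M/G^4$, and so $n_{i+1}<M$. As $M$ is a power of two, it follows that
$$|A_{i+1}|<2n_{i+1}\le2Gn_i.\tag{4}$$
The function $\psi_i$ takes values in $[0,1]$ and is $1/r_{i+1}$-Lipschitz. It equals $1$ on $[\mu^*,\infty)$ and vanishes on $(-\infty,\mu^*-2r_{i+1}]$. In particular, $0\le\Phi_i\le|A_{i+1}|<2n_{i+1}$.

### Proof of Lemma 2

A non-blank hint has $d/M<\kappa<d$, so part (a) takes at most $L(G\log M+2)$ values. Part (b) takes at most $(4(J^2+1))^{J+3}$ values.

Fix part (b). Levels $0,\dots,5$ contribute at most $G^6$ values. Any further digit level contributes $G$ values, and a counting level contributes at most $4n_{i+1}/n_i$. In both cases this is at most $4\min\{G,n_{i+1}/n_i\}$. If $I\ge7$, then
$$\prod_{i=6}^{I-1}4\min\Big\{G,\frac{n_{i+1}}{n_i}\Big\}\le4^JG\prod_{i=6}^{I-2}\sqrt{\frac{Gn_{i+1}}{n_i}}\le4^JG\sqrt{G^{I-7}n_{I-1}}\le4^JG\sqrt M.$$
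The last step uses the minimality of $I$. If $I=6$, the product is empty. All factors other than $\sqrt M$ multiply to $2^{O(J\log J)}$, and the blank symbol adds one value. ∎

### Proof of Lemma 3

Number the arms so that arm $1$ is best in $\mu$. Quantities written without an argument refer to $\mu$. We divide $\mathrm{Alt}_1$ into cases. For each case we give nonnegative weights, depending only on $\mu$, that satisfy (3) throughout that case. The certificate is the sum of these weight vectors, and their costs add.

The weight $w_1=2/r_0^2$ costs nothing and handles every $\lambda$ with $|\lambda_1-\mu_1|\ge r_0$. Every remaining $\lambda\in\mathrm{Alt}_1$ satisfies
$$\lambda^*\ge\lambda_1+\Delta(\lambda)\ge\mu^*-r_0+\Delta(\lambda).\tag{5}$$
Recall that $r_0\le\Delta/G$.

Suppose the hint is blank. The best arm $j\ne1$ of $\lambda$ has $\lambda_j-\mu_j\ge\Delta_j/2$. So the weights $w_j=8/\Delta_j^2$, $j\ne1$, suffice. They cost $8\kappa\le8d/M$.

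Now suppose the hint is not blank. By (a), $\ell(\lambda)-\ell$ is a multiple of $L$.

**Case 1: $\ell(\lambda)\le\ell-L$.** Here $\Delta(\lambda)<G^{\ell-L+2}=r_0/(GM)$. Let $S=\{j:\lambda_j\ge\lambda^*-r_0\}$. Each suboptimal arm of $\lambda$ in $S$ contributes at most $1$ to $\kappa(\lambda)$, and each arm outside $S$ contributes at most $1/(GM)$. Thus
$$\kappa(\lambda)\le|S|-1+\frac d{GM}\le|S|-1+\frac\kappa G.$$
By (a), $\kappa(\lambda)\ge e^{-1/G}\kappa\ge(1-1/G)\kappa$. Hence $|S\setminus\{1\}|\ge(1-2/G)\kappa$.

By (5), each $j\in S\setminus\{1\}$ has $\lambda_j-\mu_j\ge\Delta_j-2r_0\ge(1-2/G)\Delta_j$. So the weights
$$w_j=\frac{2}{(1-2/G)^3\,\kappa\,\Delta_j^2},\qquad j\ne1,$$
satisfy (3). They cost $2(1-2/G)^{-3}$.

**Case 2: $\ell(\lambda)\ge\ell+L$.** Here $\Delta(\lambda)\ge r_{L+1}$, so (5) gives $\lambda^*\ge\mu^*+r_L$. The best arm $j$ of $\lambda$ has moved by at least $\Delta_j+r_L$, and the weights $w_j=2/(\Delta_j+r_L)^2$, $j\in[d]$, suffice. Since $x/(x+r)^2\le1/(4r)$ and $r_L\ge M\Delta$, they cost at most $d/(2M)$.

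**Case 3: $\ell(\lambda)=\ell$.** The two instances have the same scales $r_i$. Since $\Delta(\lambda)\ge r_1$, inequality (5) gives $\lambda^*\ge\mu^*+r_0$. So $p_0(\lambda)>p_0$, and $p_i(\lambda)\ge p_i$ for every $i$.

Let $i$ be the largest index in $\{0,\dots,I\}$ with $p_i(\lambda)>p_i$. By (b), $p_i(\lambda)\ge p_i+4$, so $\lambda^*\ge\mu^*+3r_i$. Part (b) also gives $n_i(\lambda)=n_i$. The set $S=A_i(\lambda)$ therefore satisfies
$$|S|\ge n_i,\qquad\lambda_j\ge\mu^*+r_i\quad\text{for all }j\in S.\tag{6}$$

*Suppose $i=I$.* By (6), the weights $w_j=2/(n_I(\Delta_j+r_I)^2)$, $j\in[d]$, suffice. Since $n_Ir_I=n_IG^{I-2}r_2\ge M\Delta$, they cost at most $d/(2M)$.

*Suppose $i<I$.* Then $p_{i+1}(\lambda)=p_{i+1}$. Both instances satisfy $p_i=Gp_{i+1}+(p_i\bmod G)$, so by (c), $i$ is not a digit level. It is therefore a counting level, and both instances use the same function $\psi_i$.

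Put $A=A_{i+1}$ and $D=\sum_{j\in A}|\lambda_j-\mu_j|$. We have $\psi_i(\mu_j)=0$ outside $A$ and $\psi_i(\lambda_j)=1$ on $S$. Part (d) and the Lipschitz property give
$$\frac{n_i}2\ge\Phi_i(\lambda)-\Phi_i\ge|S\setminus A|-\frac D{r_{i+1}}.$$
By (6), we also have $|S\cap A|\le D/r_i$. Thus $n_i\le|S|\le n_i/2+2D/r_i$, that is, $D\ge n_ir_i/4$. By Cauchy–Schwarz,
$$\sum_{j\in A}(\lambda_j-\mu_j)^2\ge\frac{(n_ir_i)^2}{16|A|}.$$
It suffices to put weight $32|A|/(n_ir_i)^2$ on each arm of $A$. These arms have gaps at most $2Gr_i$. By (4) and $\Delta<r_2$, the cost is at most
$$64G\Big(\frac{|A|}{n_i}\Big)^2\frac{\Delta}{r_i}\le256\,G^{5-i}.$$
The sum over all counting levels $i\ge6$ is at most $512/G$.

The summed weights are all positive. Their total cost is at most $2(1-2/G)^{-3}+512/G+d/M$, which proves the lemma. ∎

## Appendix B. Analysis of the Algorithm

We prove Lemma 4.

**Choice of $W$.** Let $w$ be a certificate of cost at most $v$ for some $\mu\in\mathcal H$. Apply the triangle inequality to the norm $(\sum_jw_jx_j^2)^{1/2}$, and use the continuity of the gaps. This shows that $(1+\eta)w$ is a certificate of cost at most $(1+\eta)^2v$ for every $x$ in an open neighborhood $U_\mu\subset\Theta$ of $\mu$.

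Let $U=\bigcup_{\mu\in\mathcal H}U_\mu$. Average these vectors using a continuous, locally finite partition of unity subordinate to this cover. For fixed $x$, both (3) and the cost are linear in the weights. We obtain a continuous map $W$ on $U$ such that $W(x)$ is a certificate for $x$ of cost at most $(1+\eta)^2v$. Outside $U$, set $W=(1,\dots,1)$.

Now fix the true instance $\mu\in\mathcal H$. Implied constants below may depend on everything except $T$.

**Exploit rounds.** If such a round pulls a suboptimal arm $k$, then $\mu\in\mathrm{Alt}_k$. Writing $S_j=N_j(\hat\mu_j-\mu_j)$, we then have
$$\sum_j\frac{S_j^2}{2N_j}\ge(1+\eta)\log t.\tag{7}$$
We bound the probability of (7) by the standard method of mixtures. For every $\theta\in\mathbb R^d$, the process $\exp\sum_j(\theta_jS_j-\theta_j^2N_j/2)$ is a supermartingale started at $1$. Integrating over independent centered Gaussian $\theta_j$ with variances $\rho_j$ gives
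$$\mathbb E\prod_j(1+\rho_jN_j)^{-1/2}\exp\Big(\frac{\rho_jS_j^2}{2(1+\rho_jN_j)}\Big)\le1.$$
Take $K=2/\eta$ and $\rho_j=K2^{-a_j}$, for integers $0\le a_j\le\log_2t$. When $2^{a_j}\le N_j<2^{a_j+1}$ for all $j$, the product is at least
$$(1+2K)^{-d/2}\exp\Big(\frac K{K+1}\sum_j\frac{S_j^2}{2N_j}\Big).$$
By Markov's inequality and a union bound over $(a_j)$, the probability of (7) is at most
$$(1+\log_2t)^d\,(1+2K)^{d/2}\,t^{-(2+2\eta)/(2+\eta)}.$$
This is summable in $t$, so Exploit rounds contribute $O(1)$ regret.

**Track rounds.** Choose $\xi>0$ so that $\|x-\mu\|_\infty\le\xi$ implies $x\in U$ and $W(x)\le(1+\eta)W(\mu)$ coordinatewise. Let $\tau$ be the least positive integer such that, for every arm $j$ and every $n\ge\tau$, the average of the first $n$ rewards of arm $j$ is within $\xi$ of $\mu_j$. The variable $\tau$ has exponential tails, so $\mathbb E\tau^2<\infty$.

In a Track round with $u\ge\tau^2$, every count is at least $\tau$, so $\|\hat\mu-\mu\|_\infty\le\xi$. If every $j$ had $N_j\ge(1+\eta)W_j(\hat\mu)\log t$, the best arm of $\hat\mu$ would pass the Exploit test by (3). The pulled arm $j$ therefore has
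$$N_j<(1+\eta)W_j(\hat\mu)\log t\le(1+\eta)^2W_j(\mu)\log T.$$
So arm $j$ is pulled in at most $\tau^2+(1+\eta)^2W_j(\mu)\log T$ Track rounds.

**Force rounds.** Let $F$ and $Z$ be the numbers of Force and Track rounds up to time $T$. An arm is forced only while its count lies in $[1,\sqrt{F+Z})$. Thus $F\le d\sqrt{F+Z}$, which implies $F\le d^2+d\sqrt Z$. Since $\mathbb EZ=O(\log T)$, we get $\mathbb EF=O(\sqrt{\log T})$.

Adding the three contributions,
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}_\mu(T)}{\log T}\le(1+\eta)^2\sum_jW_j(\mu)\Delta_j\le\frac{(1+\eta)^4v}{\Delta(\mu)}.\qquad∎$$

## Appendix C. Proof of Theorem 4

Let $\Gamma=\{k\delta/2:0\le k\le\lceil2/\delta\rceil\}$ and $m=2^b\ge32d^2\log(4/\delta)$. Form sets $B_1,\dots,B_m\subset\Gamma$ by including each point in each set independently with probability $1/(3d)$.

Fix $g\in\Gamma$ and $F\subset\Gamma\setminus\{g\}$ with $|F|\le3d-3$. A given set contains $g$ and avoids $F$ with probability at least
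$$\frac1{3d}\Big(1-\frac1{3d}\Big)^{3d-3}\ge\frac1{9d}.$$
There are at most $(|\Gamma|+1)^{3d}\le(4/\delta)^{3d}$ pairs $(g,F)$, and $(4/\delta)^{3d}e^{-m/(9d)}<1$. We can therefore fix a family that contains a suitable set for every pair.

Given $\mu\in\Theta_\delta$, let $g$ be a grid point nearest to $\mu^*$, so that $|g-\mu^*|\le\delta/4$. Let $F$ consist of the grid points at distance less than $3\delta/4$ from some suboptimal mean. Then $g\notin F$ and $|F|\le3d-3$. Hence some set $B$ in the family satisfies
$$\operatorname{dist}(\mu^*,B)\le\delta/4,\qquad\operatorname{dist}(\mu_j,B)\ge3\delta/4\quad\text{whenever }\Delta_j>0.$$
The hint is the index of the first such set. It is label-free.

Call an arm *active* if its empirical mean is within $\delta/2$ of $B$. The policy pulls each arm once and then repeats the following step: if some arm is active, pull one active arm, and otherwise pull every arm once.

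If a suboptimal arm is pulled because it is active, its empirical mean is wrong by at least $\delta/4$. If no arm is active, the same holds for the best arm. In either case the inaccurate arm is pulled during that step, so each of its sample sizes accounts for at most one step. For any arm, the expected number of inaccurate sample sizes is at most
$$\sum_{n\ge1}2e^{-n\delta^2/32}\le64/\delta^2.$$
Each suboptimal arm is therefore pulled at most $1+128/\delta^2$ times in expectation, and all gaps are at most $1$. ∎
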